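# Repeated Retraining with Hard Labels Lowers the Label-Noise Exponent from 2 to 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier trained on labels flipped with probability $p$ needs about $d/(1-2p)^2$ samples. Das et al. proved that retraining it on its own hard predictions improves accuracy once the sample is already that large. We determine how many samples retraining can save. For two-class mixtures with unknown covariance, repeated least-squares retraining on the same data reaches nearly the Bayes error from $d/(1-2p)^{4/3}$ samples, up to a logarithm of the noise level. This holds for both full and consensus-based retraining, with no sample splitting, smoothing or correction terms. The exponent is sharp: below a constant multiple of $d/(1-2p)^{4/3}$, general relabeling rules fail, and for Gaussian mixtures so do all low-degree polynomial estimators. The upper bound also shows that the $d/(1-2p)^2$ information-theoretic lower bound stated by Das et al. does not hold.

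## 1. Introduction

We study what happens when a classifier trained on **noisy labels** is **retrained** many times on its **own predicted hard labels**. Let $X\in\mathbb R^{n\times d}$ be the feature matrix, let $\hat y\in\{\pm1\}^n$ be the given labels, and write $X^+=(X^\top X)^{-1}X^\top$. The procedure is
$$\theta_1=X^+\hat y,\qquad \theta_{t+1}=X^+\big(\operatorname{sign}(X\theta_t)+\omega\hat y\big).\tag{1}$$
It covers the two schemes proposed by Das et al. [1].

(i) **Full retraining** ($\omega=0$) fits all the predicted labels.

(ii) **Consensus-based retraining** ($\omega=1$) keeps a label when the prediction agrees with it and replaces it by zero otherwise. This is the form used in [2]. The Gram matrix is that of the whole sample.

Write $\varepsilon=1-2p$. The guarantee in [1] concerns one round, with $n$ at least of order $d/\varepsilon^2$. There the initial classifier is already good. We ask whether retraining can learn from a sample on which initial training is barely better than guessing, and whether another method could learn from fewer samples.

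Here is the intuition for the answer. The initial classifier has correlation $m\asymp\varepsilon\sqrt{n/d}$ with the best one. When the covariance is unknown, second moments do not reveal the classes, so the gain from a round comes from the fourth cumulant and has order $m^3$. Reusing the data can cost order $m\sqrt{d/n}$ per round. The gain wins when $m^2\gg\sqrt{d/n}$, that is, when $n\gg d/\varepsilon^{4/3}$.

Our **main contributions** are as follows.

**(a)** Iteration (1) reaches excess error $O(\frac dn\log\frac nd)$ from $n\asymp d\,(\varepsilon^{-1}\log\varepsilon^{-1})^{4/3}$ samples (Theorem 4.1). It takes $\Theta(d/(n\varepsilon^2))$ rounds, up to an additive logarithm. A modified scheme removes the logarithm from the sample size (Proposition 4.4).

**(b)** Below $c\,d/\varepsilon^{4/3}$ samples, general relabeling rules gain at most a constant factor in correlation over initial training (Theorem 4.5). For Gaussian mixtures the same holds for all low-degree polynomial estimators (Theorem 4.6). Neither bound loses a logarithm.

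So the simplest retraining scheme is optimal among these methods up to a logarithmic factor.

## 2. Related Work

**Retraining.** Das et al. [1] analyze $X^\top\hat y/n$, a simplification of least squares. Javanmard et al. [2] derive the optimal relabeling function for isotropic mixtures. Their iteration has Onsager corrections and Lipschitz labels, so their analysis does not cover (1). Takanami et al. [3] study self-distillation by the replica method. These works do not establish a better dependence of the sample size on $\varepsilon$.

**Mixtures with unknown covariance.** Full retraining is the projected power iteration of Davis, Díaz and Wang [4]. They prove convergence from a start with constant accuracy advantage, and obtain such a start without labels from $\tilde O(d^2)$ samples. To our knowledge, the best previous efficient guarantee with noisy labels was therefore about $\min(d/\varepsilon^2,d^2)$. Yi et al. [5] study computational limits under label noise for sparse detection with known covariance, where the exponent is 2.

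**Weak signals and higher cumulants.** The competition between polynomial drift and noise is familiar from tensor PCA [6, 7]. Bardone and Goldt [8] show that low-order statistics can speed up learning from higher cumulants. Defilippis et al. [9] find noise exponents for message passing in even single-index models.

**Techniques.** Our high-dimensional limit uses the conditioning method of [10, 11]. Theorem 4.5 adapts the idea in [12] of comparing an iteration with a Gaussian channel. Theorem 4.6 uses the low-degree estimation framework of [13, 14], with an induction over tensor-valued polynomials in place of a cumulant expansion.

## 3. Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the $L^2$ norm of a random variable. The standard normal density and CDF are $\varphi$ and $\Phi$, and $g$ is a standard normal variable. Positive constants $c,C$ depend only on the law of the pair $(s,y)$ defined below. "With high probability" means with probability tending to one.

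**Definition 3.1 (Retraining rule).** A retraining rule sets $\theta_1=X^+\hat y$ and
$$\theta_{t+1}=X^+F_t(\hat y,X\theta_1,\dots,X\theta_t),$$
with $F_t$ applied to each sample separately. Each $F_t(\hat y,h_1,\dots,h_t)$ is almost everywhere continuous and has at most linear growth. We exclude the degenerate case in which it equals $\lambda h_t+F(\hat y,h_1,\dots,h_{t-1})$ almost everywhere for a constant $\lambda$.

This includes (1), soft labels, confidence thresholds, momentum and Onsager corrections.

## 4. Retraining under Label Noise: Theoretical Analysis

**Problem setting.** The samples are independent copies of $(x,\hat y)$, where
$$x=A(s,z),\qquad z\sim\mathcal N(0,I_{d-1}).$$
The invertible matrix $A$ is unknown, and $z$ is independent of $(s,y)\in\mathbb R\times\{\pm1\}$. The label $\hat y$ is $y$ flipped independently with probability $p$. We assume:

- $(s,y)$ and $(-s,-y)$ have the same law, $\mathbb Es^2=1$, and $\rho:=\mathbb E[ys]>0$.
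- $s$ is not Gaussian, and $\mathbb EF(s^2)\le\mathbb EF(g^2)$ for every convex $F$.

The last inequality is then strict for strictly convex $F$ with finite expectations. In particular $s$ is sub-gaussian and $\mathbb Es^4<3$. There are two main examples.

1. **The Gaussian mixture** $x\sim\mathcal N(y\mu,\Sigma)$. Here $s=\rho y+\sqrt{1-\rho^2}\,g$ and $\mu^\top\Sigma^{-1}\mu=\rho^2/(1-\rho^2)$. Any $\rho\in(0,1)$ is allowed.
2. **The positive-margin model of [1]**, with balanced classes and $u$ uniform on an interval, as in their Figure 1. Here $s\propto y(1+u)$.

In both, the density of $s^2$ exceeds that of $g^2$ exactly on an interval (in the first, the log-ratio is concave). Since the means agree, subtracting from $F$ its chord over that interval proves the convexity assumption.

Define $\angle\theta$ by $\cos\angle\theta=\operatorname{corr}(\langle x,\theta\rangle,s)$. The error on clean labels is
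$$\mathsf{err}(\theta)=\mathbb E\,\Phi(-ys\cot\angle\theta)\ \ge\ \tfrac12-C|\cos\angle\theta|.$$
In both examples it exceeds the Bayes error by at most $C(\angle\theta)^2$.

Except in Theorem 4.6, we fix $p$ and the number of rounds, and let $n,d\to\infty$ with $n/d\to\alpha\ge2$.

### 4.1. Initial Training

Lemma A.1 gives $\cos\angle\theta_1\asymp\varepsilon\sqrt\alpha$ for $\alpha\le\varepsilon^{-2}$. So initial training has error close to $1/2$ whenever $n\ll d/\varepsilon^2$.

### 4.2. Retraining

**Theorem 4.1 (Retraining).** *Let $\omega\in\{0,1\}$, $\varepsilon\le c$, and*
$$C\big(\varepsilon^{-1}\log\varepsilon^{-1}\big)^{4/3}\le\alpha\le\varepsilon^{-2}.$$
*With high probability the iterates (1) satisfy:*

*(i) $|\cos\angle\theta_t|\le C\varepsilon\sqrt\alpha$ if $t\le c/(\alpha\varepsilon^2)$;*

*(ii) $(\angle\theta_t)^2\le C(\log\alpha)/\alpha$ if $t\ge C/(\alpha\varepsilon^2)+C\log\alpha$.*

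The proof is in Appendix B.

**Technical challenges.** Uniform convergence bounds the sampling error of a round by about $\alpha^{-1/2}$. At the threshold the gain per round is only about $\alpha^{-3/4}$, so that bound gives the exponent $3/2$ at best. We must show that the error *in the signal direction* is proportional to the current correlation. This has to hold for nearly $\sqrt\alpha$ rounds, with a discontinuous update in which every label depends on the entire history.

The main idea is that the sampling noise itself regularizes the iteration. It pushes each prediction at a nearly constant velocity, so a sample that crosses the decision boundary rarely returns to it. As a result, a prediction in round $r$ has influence only $O(\alpha^{-1/2}/(t-r))$ on the same sample's label in round $t$ (Lemma B.2).

**Remark 4.2 (Rounds replace samples).** In the range of Theorem 4.1, learning occurs when $nt\asymp d/\varepsilon^2$, up to an additive logarithm in $t$. Thus $t$ rounds do the work of a $t$ times larger dataset, until $t$ is nearly $\varepsilon^{-2/3}$.

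**Remark 4.3 (The lower bound in [1]).** Theorem 4.6 of [1] states that every learner needs $\Omega(d/\varepsilon^2)$ samples in the margin model. Theorem 4.1, applied to the second example, contradicts it. The proof in [1] uses Fano's inequality conditionally on $X$, which requires the hidden direction to remain uniform given $X$. In that model the law of $X$ depends on the direction. This does not affect their results on the two specific classifiers.

**Proposition 4.4 (Removing the logarithm).** *If $\varepsilon\le c$ and $\alpha\ge C\varepsilon^{-4/3}$, then $O(\log\alpha)$ least-squares fits suffice to find $\theta$ with $(\angle\theta)^2\le C(\log\alpha)/\alpha$ with high probability.*

The proof, which uses cubic pseudo-labels on disjoint batches, is in Appendix C.

### 4.3. Lower Bounds

**Theorem 4.5 (All retraining rules).** *If $2\le\alpha\le c\,\varepsilon^{-4/3}$, then for every retraining rule and every $t$, with high probability $|\cos\angle\theta_t|\le C\varepsilon\sqrt\alpha$. The constants do not depend on the rule or on $t$.*

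The error therefore stays above $\frac12-C\varepsilon^{1/3}$. The proof is in Appendix D.

The next result is not asymptotic and is not restricted to retraining.

**Theorem 4.6 (All low-degree estimators).** *Fix $\rho\in(0,1)$. Let $v$ be uniform on $\mathbb S^{d-1}$ and $x\sim\mathcal N(\rho yv,\,I-\rho^2vv^\top)$. Let $F(X,\hat y)\in\mathbb R^d$ be a polynomial of degree at most $D\ge1$ in $X$, with arbitrary dependence on $\hat y$. If*
$$d\le n\le c\min\{d\,\varepsilon^{-4/3},\ d^2/D^2\},$$
*then*
$$\big(\mathbb E\langle F,v\rangle\big)^2\le C\Big(\frac{n\varepsilon^2}{d}+\frac D{\sqrt d}\Big)\,\mathbb E|F|^2 .$$

The proof is in Appendix E. For fixed $\varepsilon$ it rules out every degree $o(\sqrt d)$. As usual, this is evidence of hardness for polynomial time and not a proof of it.

## 5. Consequences for Label Differential Privacy

Randomized response with privacy parameter $\epsilon_{\rm DP}$ has $\varepsilon=\tanh(\epsilon_{\rm DP}/2)$. Retraining is post-processing, so it costs no privacy. In our setting it lowers the sample size needed at high privacy from $d/\epsilon_{\rm DP}^2$ to $d/\epsilon_{\rm DP}^{4/3}$, up to a logarithm. Every $\epsilon_{\rm DP}$-private channel on a binary label can be simulated from randomized response [15], so another local mechanism would not give the learner more information.

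## 6. Conclusion

With unknown covariance, retraining changes the exponent of the noise level in the sample complexity from $2$ to $4/3$, and the two lower bounds match this exponent. We do not know whether iteration (1) needs the logarithm in Theorem 4.1. Our upper bounds fix $p$ as $d$ grows, and all our results assume two balanced classes and uniform noise. We have not analyzed the consensus variant that also recomputes the Gram matrix on the consensus set.

# Appendix

Least squares commutes with invertible linear maps, so in Appendices A–D we take $A=I$ and let $v$ be the first basis vector. Put
$$\kappa=1/\alpha,\qquad a=\sqrt{1-\kappa},\qquad b=\sqrt\kappa,\qquad c_0=\sqrt{2/\pi}.$$
The rows of $X$ are isotropic and sub-gaussian, so with high probability [16]
$$\|X^\top X/n-I\|_{\rm op}\le Cb.\tag{2}$$

## A. The High-Dimensional Limit

Take one copy of $(s,\hat y)$ and independent standard normals $g_0,g_1,\dots$. The *linear part* of a random variable is its $L^2$ projection on $\operatorname{span}(s,g_0,g_1,\dots)$. The remainder is its *nonlinear part*.

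Start from $U_0=\hat y$. Given $U_0,\dots,U_t$, let $q_0,\dots,q_t$ be the Gram–Schmidt orthonormalization of their nonlinear parts, and set
$$e_j=ag_j+bq_j,\qquad h_{t+1}=PU_t,\qquad U_{t+1}=F_{t+1}(\hat y,h_1,\dots,h_{t+1}).$$
Here $P$ is the projection on the span of the orthonormal family $s,e_0,e_1,\dots$. Both $U_t$ and $q_t$ are functions of $(s,\hat y,g_0,\dots,g_{t-1})$, and $U_t\perp e_j$ for $j>t$.

The construction never degenerates. Inductively, $h_j$ is a nonzero multiple of $g_{j-1}$ plus a function of earlier variables. So $(h_1,\dots,h_t)$ has a positive density given $(s,\hat y)$. If the nonlinear part of $U_t$ lay in the span of the earlier ones, $F_t$ would have the form excluded in Definition 3.1.

**Lemma A.1.** *The empirical law of $(s_i,\hat y_i,\langle x_i,\theta_1\rangle,\dots,\langle x_i,\theta_t\rangle)$ converges to the law of $(s,\hat y,h_1,\dots,h_t)$ in Wasserstein-2 distance, in probability. Moreover $\langle\theta_t,v\rangle\to\langle h_t,s\rangle$ in probability, and $|\theta_t|\asymp\|h_t\|$ with high probability.*

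*Proof.* Write $X=(\mathbf s,Z)$ and normalize the inner product on $\mathbb R^n$ by $1/n$. Given $\mathbf s$ and the labels, $XX^+$ is the projection on $\mathbf s$ plus a uniformly random projection $\Pi$ of rank $d-1$ in $\mathbf s^\perp$.

Suppose $\Pi$ has been revealed on an invariant subspace spanned by orthonormal vectors $\mathbf q_j,\mathbf g_j$, $j<t$, where it has rank $t$. By rotation invariance it is uniform of rank $d-1-t$ on the complement. Let $\mathbf q_t$ be the normalized component of the next target vector in that complement. Then
$$\Pi\mathbf q_t=\kappa_n\mathbf q_t+\sqrt{\kappa_n(1-\kappa_n)}\,\mathbf g_t ,$$
where $\kappa_n\to\kappa$ in probability and $\mathbf g_t$ is a uniform unit vector in a subspace of bounded codimension. So $\mathbf g_t$ is within $o_P(1)$ of a fresh vector of independent standard normals. On $\operatorname{span}(\mathbf q_t,\mathbf g_t)$, $\Pi$ projects on $\sqrt{\kappa_n}\,\mathbf q_t+\sqrt{1-\kappa_n}\,\mathbf g_t$.

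This is the recursion above. Wasserstein-2 convergence is preserved by adjoining independent normals, by linear combinations with convergent coefficients, and by almost surely continuous maps of linear growth. The first claim follows by induction.

Write $\theta_t=(\langle\theta_t,v\rangle,\theta^\perp)$. The vector $\theta^\perp$ depends on $Z$ only through the projection of its columns on $\mathbf s^\perp$. The singular values of that Gaussian matrix have order $\sqrt n$, so $|\theta^\perp|\le C\|h_t\|$. The row $\mathbf s^\top Z$ is independent of that matrix given $\mathbf s$, so $\mathbf s^\top Z\theta^\perp/n\to0$. This proves the second claim and the upper bound on $|\theta_t|$. The lower bound follows from (2). ∎

For example, $\langle h_1,s\rangle=\varepsilon\rho$ and $\|h_1\|^2=\varepsilon^2\rho^2+\kappa(1-\varepsilon^2\rho^2)$, which gives the claim in Section 4.1.

## B. Proof of Theorem 4.1

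We write each prediction as signal, plus a Gaussian variable, plus a memory term. An induction controls the memory until the correlation reaches $\kappa^{1/8}$. From there uniform convergence suffices.

Put
$$L=\log(1/\kappa),\qquad\delta=bL,\qquad T=\lfloor 1/(bL^2)\rfloor .$$
Since $\varepsilon\le c$, we may take $\kappa$ as small as we like. Below, $o(1)$ refers to $\kappa\to0$, uniformly in $t\le T$.

**Step 1: representation.** Rescaling $\theta_1$ does not affect later iterates. So we take $U_0=Y_0:=\beta\hat y/b$, with $\beta>0$ chosen below. For $t\ge1$ let $Y_t=\operatorname{sign}h_t$. Then $U_t=Y_t+\omega'Y_0$ with $\omega'=\omega b/\beta$. Decompose
$$Y_t=\mu_ts+\ell_t+f_t,$$
where $\ell_t\in\operatorname{span}(g_0,\dots,g_{t-1})$ and $f_t$ is the nonlinear part. The $q_j$ are also the orthonormalization of the $f_j$. Define the Gaussian variables
$$W_t=\sum_{j\le t}\langle f_t,q_j\rangle g_j,\qquad V_t=aW_t-b\ell_t .$$
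The $W_t$ have the same Gram matrix as the $f_t$. Define coefficients $R_{tr}$ by
$$\gamma_1=bW_0,\qquad\gamma_{t+1}=a\ell_t+bW_t+\omega'bW_0\ \ (t\ge1),\qquad\gamma_t=b\sum_{r<t}R_{tr}W_r.\tag{3}$$
Thus $R_{t,t-1}=1$, and we set $R_{tr}=0$ for $r\ge t$.

We have $\langle U_{t-1},e_j\rangle=\langle\gamma_t,g_j\rangle$. The linear map $g_j\mapsto e_j$ sends $W_r$ to $aW_r+bf_r=V_r+bY_r-b\mu_rs$. Therefore
$$h_t=m_ts+\xi_t+\kappa\sum_{r<t}R_{tr}Y_r,\qquad \xi_t=b\sum_{r<t}R_{tr}V_r=a\gamma_t-\kappa\sum_{r<t}R_{tr}\ell_r,\tag{4}$$
where $m_1=a^2\mu_0$ and
$$m_{t+1}=\mu_t+\omega'\mu_0-\kappa\sum_{r\le t}R_{t+1,r}\,\mu_r\qquad(t\ge1).\tag{5}$$
The Gaussian process $\xi$ is independent of $(s,\hat y)$.

Now $m_1=a^2\beta\varepsilon\rho/b$ and $\|\xi_1\|^2=a^2\beta^2(1-\varepsilon^2\rho^2)$. Choose $\beta$ so that $m_1^2+\|\xi_1\|^2=c_0^2$. Since $\varepsilon\le b$, we get $\beta\in[\frac12,1]$. The hypothesis on $\alpha$ gives
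$$m_1\asymp\varepsilon\sqrt\alpha,\qquad m_1^2\ge C'bL^2,\tag{6}$$
with $C'$ as large as we wish.

**Step 2: induction.** Let $\mathcal H(t)$ be the following statements for all $1\le j\le t$.

- (H1) $\big|m_j^2+\|\xi_j\|^2-c_0^2\big|\le K_1\delta$.
- (H2) $|R_{jr}-R_{j-1,r}|\le K_2\delta$ for $r\le j-2$.
- (H3) $m_1\le\dots\le m_j$ and $|\mu_{j-1}|\le2m_j$.

Clearly $\mathcal H(1)$ holds. **Assume $\mathcal H(t)$, $t\le T$ and $m_t\le\kappa^{1/8}$.** We prove $\mathcal H(t+1)$. We take $\kappa$ small in terms of $K_1,K_2$, and the constants below do not depend on $K_1,K_2$.

Since $\delta T\le1/L$, we have $R_{jr}=1+o(1)$ for $r<j\le t$. Also $\|\xi_j\|=c_0+o(1)$. The next two lemmas hold under these assumptions and are proved afterwards.

**Lemma B.1 (Each round adds new randomness).** *For reals $u_0,\dots,u_t$ put $S_r=\sum_{j\ge r}u_j$. Then*
$$\Big\|\sum_{r=0}^tu_rV_r\Big\|^2\ge c\Big(\frac{u_0^2}\kappa+S_1^2+b\sum_{r=2}^tS_r^2\Big).$$

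For $z\in\mathbb R^t$ define recursively
$$H_j(z)=z_j+\xi_j+\kappa\sum_{1\le r<j}R_{jr}\operatorname{sign}H_r(z),\qquad\psi(z)=\mathbb E\operatorname{sign}H_t(z).$$
The function $\psi$ is smooth, being a bounded function convolved with a nondegenerate Gaussian. Put $\sigma=\|\xi_t\|$.

**Lemma B.2 (Memory is weak).** *For every $z$,*
$$|\partial_r\psi(z)|\le\frac{Cb}{t-r}\quad(r<t),\qquad\partial_t\psi(z)=\frac2\sigma\varphi(z_t/\sigma)+O(\delta).$$
*In particular $\sum_{r<t}|\partial_r\psi(z)|\le C\delta$.*

By (4), $h_j=H_j(z^*)$ with $z^*_j=m_js+b\beta R_{j0}\hat y$. Put $x=m_t/\sigma$ and $\nu^2=\sigma^2+m_t^2$, and note that $x^4=O(b)$.

Gaussian integration by parts gives $\ell_t=\sum_{j\le t}B_j\xi_j$ with $B_j=\mathbb E\,\partial_j\psi(z^*)$. By Lemma B.2 and $\mathbb Es^2=1$,
$$\sum_{j<t}|B_j|=O(\delta),\qquad B_t=\frac{c_0}\sigma\Big(1-\frac{x^2}2\Big)+O(\delta)=\frac{c_0}\nu+O(\delta).\tag{7}$$

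Next, $\mu_t=\mathbb E[s\psi(z^*)]$. Put $z^\lambda_j=\lambda m_js+b\beta R_{j0}\hat y$. Since $\mathbb E[s\mid\hat y]=\varepsilon\rho\hat y$ and $\sum_j|\partial_j\psi|\le C$, we have $\mathbb E[s\psi(z^0)]=O(\varepsilon b)=O(\kappa m_1)$. Integrate the derivative in $\lambda$ and use $0<m_j\le m_t$:
$$\begin{aligned}\mu_t&=x\,\mathbb E\Big[s^2\!\int_0^12\varphi(\lambda xs)\,d\lambda\Big]+O(\delta m_t)\\&=\frac{c_0}\nu\,m_t\Big(1+\frac{3-\mathbb Es^4}6x^2\Big)+O(\delta m_t).\end{aligned}\tag{8}$$

*Proof of (H2).* Write $[G]_k$ for the coefficient of $bW_k$ in a Gaussian variable $G$. By (3), $|[\ell_r]_k|\le2$ for $r<t$. By (4), $[\xi_j]_k=aR_{jk}+O(\kappa T)$ for $j\le t$. Then (3) and (7) give
$$R_{t+1,k}=(c_0/\nu)R_{tk}+O(\delta)\qquad(k<t).$$
By (H1), this proves (H2) at $t+1$ with $K_2=C(1+K_1)$. In particular $|R_{t+1,k}|\le2$.

*Proof of (H1).* Equation (5) now gives $m_{t+1}=\mu_t+O(\delta m_t)$. By (3), (4) and (7), $\xi_{t+1}=(c_0/\nu)\xi_t+O(\delta)$ in $L^2$. Hence
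$$m_{t+1}^2+\|\xi_{t+1}\|^2=(c_0/\nu)^2(m_t^2+\sigma^2)+O(\delta)=c_0^2+O(\delta).$$
This fixes $K_1$, and then $K_2$.

*Proof of (H3).* We have $c_0/\nu=1+O(K_1\delta)$, and $\delta=o(m_t^2)$ by (6). Since $\mathbb Es^4<3$, equation (8) gives
$$c\,m_t^3\le m_{t+1}-m_t\le C\,m_t^3\tag{9}$$
and $|\mu_t|\le 2m_{t+1}$. This completes the induction.

**Step 3: conclusion.** By (9), $m_t^{-2}$ drops by at least a constant in each round. So the first $t_0$ with $m_{t_0}>\kappa^{1/8}$ satisfies $t_0\le1+C/m_1^2$, which is at most $T$ by (6). For $t\le t_0$, (4) reads $h_t=m_ts+\xi_t+O(b)$. Lemma A.1 then gives $\cos\angle\theta_t\asymp m_t$.

**Lemma B.3 (Late rounds).** *Let $\kappa$ be small and $\delta'=\sqrt{\kappa L}$. Suppose $\omega=0$ or $\varepsilon\le b$. With high probability, for every $\theta$ with $u=\cos\angle\theta>0$, one step of (1) produces $\theta'$ with*
$$\angle\theta'\le\angle\theta-cu^3\sin\angle\theta+C\delta',\qquad\cos\angle\theta'\le u+Cu^3+C\delta'.$$

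At time $t_0$ we have $u^3\ge c\kappa^{3/8}\gg\delta'$. So $u$ grows by at least $cu^3$ per round, and the angle falls below $\pi/4$ within $C/m_1^2$ more rounds. It then contracts geometrically, reaches $C\delta'$ within $CL$ rounds, and stays $O(\delta')$. This proves (ii).

For (i), both $m_t$ before $t_0$ and $u$ after $t_0$ are positive and grow by at most a constant times their cube. They therefore remain $O(m_1)$ for $c/m_1^2$ rounds. ∎

### B.1. Proof of Lemma B.1

*Most labels never change.* Recall that $\xi_1=\|\xi_1\|g_0$. By (4),
$$\max_{j\le t}|h_j-R_{j0}\xi_1|\le Q:=\kappa^{1/8}|s|+3b+2b\sum_{1\le r<t}|V_r|,\qquad\|Q\|\le CL^{-2}.$$
Let $N$ be the event that $Y_j=\operatorname{sign}g_0$ for all $1\le j\le t$. Then
$$\mathbb P(N^c)\le\mathbb P(|g_0|\le L^{-4/3})+\mathbb P(2Q\ge L^{-4/3})\le CL^{-4/3}.$$
So each $f_j$ with $j\ge1$ is within $CL^{-2/3}$ of $\operatorname{sign}g_0-c_0g_0$. That variable is orthogonal to $f_0$ and has norm $c_1=\sqrt{1-c_0^2}$. Hence, in $L^2$,
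$$f_j=c_1q_1+O(L^{-2/3}),\qquad V_j=c_1g_1+O(L^{-2/3})\qquad(1\le j\le t).\tag{10}$$

*Many labels change exactly once, at any given round.* For $2\le r\le t$ let
$$A_r=\{Y_1=\dots=Y_{r-1}=-1,\ \ Y_r=\dots=Y_t=1\}.$$
We claim $\mathbb P(A_r)\ge cb$. Let $\tilde h_j=z_j^*+\xi_j$, so that $|h_j-\tilde h_j|\le2\kappa T=o(b)$. By (4), (H2) and (10),
$$\tilde h_{j+1}-\tilde h_j=(m_{j+1}-m_j)s+(R_{j+1,0}-R_{j0})(\xi_1+\kappa Y_0)+b(c_1g_1+\zeta_j),$$
where $\zeta_j\in\operatorname{span}(g_0,g_1,\dots)$ and $\|\zeta_j\|\le CL^{-2/3}$. Let $\zeta_j'$ be $\zeta_j$ with its $g_0$ and $g_1$ components removed, and let
$$E=\{0\le s\le2,\ \ 1\le c_1g_1\le2,\ \ \max_j|\zeta'_j|\le1/4\}.$$
The three conditions are independent, and the last fails with probability at most $2Te^{-cL^{4/3}}=o(1)$. So $\mathbb P(E)\ge c$.

Fix all variables except $g_0$, and suppose $E$ holds. For $|g_0|\le L^{-3/2}$, every increment of $\tilde h$ is at least $b/2$. Also $\tilde h_r$ is affine in $g_0$, with slope $c_0+o(1)$ and intercept $O(L^{-2})$. Thus $\tilde h_r\in[b/8,b/4]$ on an interval of $g_0$ of length at least $b/8$ inside $|g_0|\le L^{-3/2}$. On that interval $A_r$ holds. This proves the claim.

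*The quadratic form.* Summation by parts gives $F:=\sum u_rf_r=\Delta+G$, where
$$\Delta=\sum_{r\ge2}S_r(Y_r-Y_{r-1}),\qquad G=u_0Y_0+S_1Y_1-\sum_ru_r(\mu_rs+\ell_r).$$
The nonlinear part of $G$ is $u_0f_0+S_1f_1$, so (10) gives $\|G\|\ge c(|u_0|/b+|S_1|)$. Consequently the last sum in $G$ has norm at most $C\|G\|$, and $\|G\|_{L^4}\le C\|G\|$.

By Hölder's inequality, $\|G1_{N^c}\|\le\|G\|/2$. Since $\Delta=0$ on $N$, we get $\|F\|\ge\|G\|/2$, and hence $\|\Delta\|\le3\|F\|$. The events $A_r$ are disjoint and $\Delta=2S_r$ on $A_r$, so $\|\Delta\|^2\ge cb\sum_{r\ge2}S_r^2$. This proves the stated bound for $\|F\|^2$. Finally,
$$\Big\|\sum u_rV_r\Big\|\ge a\|F\|-b\Big\|\sum u_r\ell_r\Big\|\ge(a-Cb)\|F\|.\qquad∎$$

### B.2. Proof of Lemma B.2

*Covariance bounds.* For $1\le r<j\le t$ we claim
$$\operatorname{Var}(\xi_j\mid\xi_r)\ge c\kappa(j-r)^2,\qquad\operatorname{Var}(\xi_j\mid\xi_1,\dots,\xi_r)\ge cb^3(j-r)^3,\qquad\operatorname{Cov}(\xi)\succeq cb^3I.\tag{11}$$

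For the first, put $\Sigma_j=\sum_{1\le k<j}R_{jk}$. Lemma B.1 gives
$$\|\xi_j-\lambda\xi_r\|^2\ge c\big[(R_{j0}-\lambda R_{r0})^2+\kappa(\Sigma_j-\lambda\Sigma_r)^2\big].$$
If $|R_{j0}-\lambda R_{r0}|\ge b(j-r)$ we are done. Otherwise $|\lambda-1|\le2(b+K_2\delta)(j-r)$. By (H2), $\Sigma_j-\Sigma_r\ge(1-o(1))(j-r)$ and $\Sigma_r\le2T$. So $\Sigma_j-\lambda\Sigma_r\ge(j-r)/2$.

For the second, subtracting a combination of $\xi_1,\dots,\xi_r$ from $\xi_j$ does not change its coefficients on $V_k$ for $k\ge r$. So $S_k\ge b(j-k)/2$ for $r\le k<j$, and Lemma B.1 applies.

For the third, write $\xi=bRV$ with $V=(V_0,\dots,V_{t-1})$. Lemma B.1 gives $\operatorname{Cov}(V)\succeq cbI$. Taking differences of consecutive rows turns $R$ into the identity plus a matrix of norm at most $K_2\delta T$. Hence $\|R^{-1}\|_{\rm op}\le4$.

*Removing the memory.* Write $V=Mg'$, with $M$ lower triangular and $g'$ standard normal. Then
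$$H(z)=z+bRM(g'+w),\qquad w=bM^{-1}(0,\operatorname{sign}H_1,\dots,\operatorname{sign}H_{t-1}).$$
Each coordinate of $w$ depends only on earlier coordinates of $g'$. For any signs $\chi_r$, summation by parts and Lemma B.1 give
$$b\Big|\sum_{r\ge1}u_r\chi_r\Big|\le b|S_1|+2b\sqrt T\Big(\sum_{r\ge2}S_r^2\Big)^{1/2}\le\frac CL\Big\|\sum_ru_rV_r\Big\|.$$
By duality, $|w|\le C/L$ always.

Under the density $\exp(-\langle w,g'\rangle-|w|^2/2)$, the vector $g'+w$ is standard normal (Girsanov's theorem). The exponential martingale bound gives $\mathbb P(\langle w,g'\rangle>1)\le e^{-cL^2}$. So for every Borel set $B$,
$$\mathbb P(H(z)\in B)\le e^2\,\mathbb P(z+\xi\in B)+e^{-cL^2}.\tag{12}$$
The last term is smaller than any power of $\kappa$.

*Earlier rounds.* Fix $r<t$, and let $z'$ be $z$ with $\tau=\kappa^3$ added to coordinate $r$. Compare the signs of $H=H(z)$ and $H(z')$. They all agree unless $|H_r|\le\tau$. After $k\ge1$ disagreements, the next coordinates of the two processes differ by at most $4k\kappa$. So a disagreement at time $t$ requires $|H_r|\le\tau$ and one of the following:

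- $|H_t|\le16\kappa$; or
- $|H_j|\le16\kappa$ at four distinct times $j>r$.

For $z+\xi$ in place of $H$, (11) and successive conditioning bound the probabilities of these two cases by
$$C\tau\,\frac{\kappa}{b(t-r)}\qquad\text{and}\qquad C\tau\Big(\sum_{k\ge1}\frac{C\kappa}{(bk)^{3/2}}\Big)^4\le C\tau\kappa .$$
Since $\kappa\le b/T$, (12) gives $|\psi(z')-\psi(z)|\le C\tau b/(t-r)$. Differentiating the Gaussian density and using (11) gives $|\partial_r^2\psi|\le Cb^{-3}$. Taylor's formula now yields $|\partial_r\psi(z)|\le Cb/(t-r)$.

*The current round.* By Gaussian integration by parts,
$$\sum_{r\le t}\partial_r\psi(z)\,\langle\xi_r,\xi_t\rangle=\mathbb E[\xi_t\operatorname{sign}H_t]=2\sigma\varphi(z_t/\sigma)+O(\kappa T).$$
The second equality holds because $\operatorname{sign}H_t=\operatorname{sign}(z_t+\xi_t)$ unless $|z_t+\xi_t|\le2\kappa T$. The terms with $r<t$ sum to $O(\delta)$. Dividing by $\sigma^2$ finishes the proof. ∎

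### B.3. Proof of Lemma B.3

Let $\mathcal M(\theta)=\mathbb E[x\operatorname{sign}\langle x,\theta\rangle]$. With high probability,
$$\sup_\theta\big|X^\top\operatorname{sign}(X\theta)/n-\mathcal M(\theta)\big|\le C\delta'.$$
To see this, test against a $\frac12$-net of $5^d$ unit vectors and symmetrize. Given $X$ with $\|X\|_{\rm op}\le2\sqrt n$, there are at most $(en/d)^d$ sign patterns, and each Rademacher average has variance proxy $4/n$. A union bound applies.

If $\varepsilon\le b$ then also $|X^\top\hat y/n|\le Cb$ with high probability. With (2), this gives $\theta'=\mathcal M(\theta)+O(\delta')$.

Write $\theta/|\theta|=uv+\sqrt{1-u^2}\,v'$ with $v'$ a unit vector orthogonal to $v$, and let $k=\cot\angle\theta$. Then $\mathcal M(\theta)=M_1v+M_2v'$, where
$$M_1=\mathbb E[s(2\Phi(ks)-1)],\qquad M_2=2\,\mathbb E\varphi(ks).$$
For Gaussian $s$ these would equal $c_0u$ and $c_0\sqrt{1-u^2}$. As functions of $s^2$, the first integrand is strictly concave and the second is convex. So $M_1>c_0u$ on $(0,1]$ and $M_2\le c_0\sqrt{1-u^2}$. Near $u=0$,
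$$M_1=c_0u+\tfrac16c_0(3-\mathbb Es^4)u^3+O(u^5),\qquad M_2=c_0\sqrt{1-u^2}+O(u^4).$$
By continuity, $M_1\ge c_0u+cu^3$, $|\mathcal M(\theta)|\ge c$ and $\mathcal M(\theta)=c_0\theta/|\theta|+O(u^3)$ for all $u\in(0,1]$. The last estimate gives the second claim. Also $\tan\angle\mathcal M(\theta)\le\tan\angle\theta/(1+cu^2)$, so $\angle\mathcal M(\theta)\le\angle\theta-cu^3\sin\angle\theta$. This gives the first claim. ∎

## C. Proof of Proposition 4.4

Fix a unit vector $\theta$ and a fresh batch of $n'=d/\kappa'$ samples, with $\kappa'$ small. Let the target $Y$ be a function of $(\langle x,\theta\rangle,\hat y)$ with $\mathbb EY^4\le C$ and $\mathbb E[xY]=\lambda v$, where $\lambda>0$.

In the plane of $v$ and $\theta$, the vector $X^\top Y/n'$ converges to $\lambda v$. Its orthogonal part is conditionally Gaussian and has norm at most $C\sqrt{\kappa'}$ with high probability. By (2), the least-squares fit $\theta'$ satisfies
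$$\cos\angle\theta'\ge\frac{c\lambda}{\lambda+\sqrt{\kappa'}}-C\sqrt{\kappa'}.\tag{13}$$

First use $Y=\hat y$ and $\kappa'=\varepsilon^{4/3}$. This gives cosine at least $u_0=c\varepsilon^{1/3}$.

Now suppose $\cos\angle\theta\ge u_k=2^ku_0$. Use $Y=3h-h^3$ with $h=\langle x,\theta\rangle$. The algorithm normalizes $\theta$ by the empirical second moment of $h$, which changes the fit by $o_P(1)$. Direct calculation gives $\lambda=(3-\mathbb Es^4)\cos^3\angle\theta$. Take $\sqrt{\kappa'}=u_k^2/C_1$ with $C_1$ large. Then (13) gives $\cos\angle\theta'\ge2u_k$ as long as $u_k$ is below a small constant.

A constant cosine is reached after $O(\log\varepsilon^{-1})$ batches, of total size
$$d\Big(\varepsilon^{-4/3}+C_1^2\sum_ku_k^{-4}\Big)=O(d\varepsilon^{-4/3}).$$
Finish with $C\log\alpha$ rounds of full retraining on the whole sample. Lemma B.3 applies because it is uniform in $\theta$. ∎

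## D. Proof of Theorem 4.5

We use the notation of Appendix A. The plan is to show that the rule sees $s$ only through a Gaussian channel, and then to bound the strength of that channel.

Each $h_j$ is a linear combination of $U_0,\dots,U_{j-1}$ plus an element of $\operatorname{span}(s,g_0,\dots,g_{j-1})$ with nonzero coefficient on $g_{j-1}$. These elements, for $j\le t$, span
$$O_t=\operatorname{span}(g_j+\lambda_js:\ j<t)$$
for some reals $\lambda_0,\lambda_1,\dots$. By induction $U_t$ is measurable with respect to $\mathcal F_t=\sigma(\hat y,O_t)$. Put $\Lambda_t^2=\sum_{j<t}\lambda_j^2$.

The nonlinear parts of the $U_r$ are linearly independent and $s\notin O_t$. Hence $s\notin\operatorname{span}(h_1,\dots,h_t)$. Let $N$ be the component of $s$ orthogonal to that span, rescaled so that $\langle N,s\rangle=1$. It lies in the range of $P$, so $\langle N,U_r\rangle=\langle N,h_{r+1}\rangle=0$ for $r<t$. Therefore $N\perp O_t$, which forces
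$$N=s-a^{-1}\sum_{j<t}\lambda_je_j.$$
Since $h_t\perp N$, it follows that
$$|\langle h_t,s\rangle|\le\|h_t\|\,\Lambda_t/a.\tag{14}$$

Choose $U\in\operatorname{span}(U_0,\dots,U_{t-1})$ with nonlinear part $f=\sum_{j<t}\lambda_jq_j$. Let $Z=s-\sum_{j<t-1}\lambda_jg_j$. From $\langle U,N\rangle=0$ and $U\perp g_{t-1}$ we get
$$\langle U,Z\rangle=(b/a)\Lambda_t^2 .$$
The linear part of $U$ lies in the orthogonal sum of $O_{t-1}$ and $\mathbb RZ$. Removing the $O_{t-1}$ component leaves
$$U'=f+\langle U,Z\rangle Z/\|Z\|^2,$$
which is $\mathcal F_{t-1}$-measurable. With $\eta=\|\mathbb E[Z\mid\mathcal F_{t-1}]\|$, we obtain
$$\langle U,Z\rangle=\langle U',Z\rangle\le\eta\,(\Lambda_t+\langle U,Z\rangle).$$
So $\Lambda_t\le2\eta/b$ whenever $\eta\le\frac12$.

To bound $\eta$, let $\Lambda=\Lambda_{t-1}$ and $w=\sum_{j<t-1}\lambda_j(g_j+\lambda_js)$. Then $Z=(1+\Lambda^2)s-w$. By Bayes' rule,
$$\mathbb E[s\mid\mathcal F_{t-1}]=\frac{\mathbb E'[s'e^{ws'-\Lambda^2s'^2/2}(1+\varepsilon y'\hat y)]}{\mathbb E'[e^{ws'-\Lambda^2s'^2/2}(1+\varepsilon y'\hat y)]},$$
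where $\mathbb E'$ integrates over an independent copy $(s',y')$. For small $\Lambda$ and $\varepsilon$, Jensen's inequality bounds the denominator below by $1/2$. By symmetry, $\mathbb Es^2=1$ and Taylor's formula, the ratio equals
$$w+O\big((\varepsilon+|w|^3+\Lambda^2|w|)e^{Cw^2}\big).$$
The variable $w$ has sub-gaussian norm $O(\Lambda)$. So $\eta\le C(\varepsilon+\Lambda^3)$ for $\Lambda\le c$, and
$$\Lambda_t\le C_1\sqrt\alpha\,(\varepsilon+\Lambda_{t-1}^3),\qquad\Lambda_0=0.$$
When $\alpha^{3/2}\varepsilon^2$ is small, induction gives $\Lambda_t\le2C_1\varepsilon\sqrt\alpha$ for all $t$. Now apply (14) and Lemma A.1. ∎

## E. Proof of Theorem 4.6

The variables $(v,(\hat y_ix_i)_i)$ are independent of $\hat y$. So we condition on $\hat y$ and replace $x_i$ by $\hat y_ix_i$; Cauchy–Schwarz removes the conditioning at the end. Now
$$x_i\sim\mathcal N(\rho\zeta_iv,\ I-\rho^2vv^\top),\qquad\zeta_i\in\{\pm1\},\qquad\mathbb E\zeta_i=\varepsilon.$$

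Let $\tau^2=(1-\rho^2)/2$. For $S\subseteq[n]$, let $\mathbb P_S$ be the model in which each row $i\in S$ has $\zeta_i=1$ and covariance reduced by $\tau^2I$. Write $\|F\|_S^2=\mathbb E_S|F|^2$. Put
$$N=2D+1,\qquad\Psi^2=C_1\big(n\varepsilon^2/d+D/\sqrt d\big).$$
We choose $C_1$ large and then $c$ small, so that $\Psi\le1$ and $N\le d$. The theorem is the case $S=\emptyset$, $j=1$ of the following claim.

**Claim.** *If $F$ is a polynomial of degree at most $D'$ with values in $(\mathbb R^d)^{\otimes j}$, and $|S|+2D'+j\le N$, then*
$$|\mathbb E_S\langle F,v^{\otimes j}\rangle|\le\Psi^j\|F\|_S.$$

We induct on $D'$ and then on $j$. The case $j=0$ is immediate. Let $\nabla_i$ be the gradient in $x_i$, and let $\operatorname{div}_i$ be its contraction with the first index of $F$.

**Step 1: derivative bounds.** We have
$$\sum_i\|\nabla_iF\|_S^2\le\frac{D'}{\tau^2}\|F\|_S^2,\qquad\sum_i\|\operatorname{div}_iF\|_S^2\le\frac{d+D'}{\tau^2}\|F\|_S^2.\tag{15}$$
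Under $\mathbb P_S$ every row contains an independent $\mathcal N(0,\tau^2I)$ summand. Conditioning on everything else reduces (15) to standard Gaussian rows, $\tau=1$ and vector-valued $F$. The first bound then follows from the Hermite expansion.

For the second, put $G_i=\operatorname{div}_iF$ and let $\partial^*$ be the Gaussian adjoint of $\partial$. Then $\sum_i\|G_i\|^2=\sum_k\langle F_k,\sum_i\partial_{ik}^*G_i\rangle$. The commutation relations and the first bound give
$$\sum_k\Big\|\sum_i\partial^*_{ik}G_i\Big\|^2=d\sum_i\|G_i\|^2+\sum_{k,i,i'}\langle\partial_{i'k}G_i,\partial_{ik}G_{i'}\rangle\le(d+D')\sum_i\|G_i\|^2 .$$
Cauchy–Schwarz completes the proof of (15).

**Step 2: integration by parts in $v$.** Let $\mathcal D_i=\zeta_i-\rho\langle v,\nabla_i\rangle$. Differentiating the mean and covariance shows that, for a polynomial $G$,
$$\nabla_v\,\mathbb E_S[G\mid v]=\rho\sum_i\mathbb E_S[\mathcal D_i\nabla_iG\mid v].$$
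A smooth vector field $B$ satisfies $(d-1)\mathbb E\langle v,B\rangle=\mathbb E[\operatorname{div}B-v^\top(\nabla B)v]$ on the sphere. Apply this to $\mathbb E_S[F\mid v]$ contracted with $v$ in its last $j-1$ indices:
$$\begin{aligned}(d+j-2)\,\mathbb E_S\langle F,v^{\otimes j}\rangle={}&\sum_{l=2}^j\mathbb E_S\langle\operatorname{tr}_{1l}F,v^{\otimes(j-2)}\rangle\\&+\rho\sum_i\mathbb E_S\,\mathcal D_i\Big(\langle\operatorname{div}_iF,v^{\otimes(j-1)}\rangle-\langle\nabla_iF,v^{\otimes(j+1)}\rangle\Big).\end{aligned}\tag{16}$$
Here $\operatorname{tr}_{1l}$ contracts indices $1$ and $l$. Since $|\operatorname{tr}_{1l}F|\le\sqrt d\,|F|$, induction bounds the first sum by $N\sqrt d\,\Psi^{j-2}\|F\|_S$.

**Step 3: the contribution of one sample.** Let $G$ be $\operatorname{div}_iF$ or $\nabla_iF$, and let $l$ be its tensor order. If $i\in S$, induction and (15) give
$$|\mathbb E_S\mathcal D_i\langle G,v^{\otimes l}\rangle|\le C\sqrt N\,\Psi^l\|G\|_S.\tag{17}$$

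Suppose $i\notin S$. Define coefficients $w_k$ by
$$\sum_kw_kr^k=e^{-r}\,\mathbb E[(\zeta_i-r)e^{\zeta_ir}]=e^{-r}\big[\sinh r-r\cosh r+\varepsilon(\cosh r-r\sinh r)\big].$$
Then $|w_k|\le C3^k/k!$. Because $\sinh r-r\cosh r=O(r^3)$, we also have $|w_k|\le C\varepsilon$ for $k\le2$.

For every scalar polynomial $Q$,
$$\mathbb E_S[\mathcal D_iQ\mid v]=\sum_kw_k\,\mathbb E_S\big[(\rho\langle v,\nabla_i\rangle)^kQ\mid v,\zeta_i=1\big].$$
Indeed, for $Q=e^{\langle\vartheta,x_i\rangle}$ this is the definition of $w_k$ at $r=\rho\langle\vartheta,v\rangle$. Comparing Taylor coefficients in $\vartheta$ gives it for polynomials.

Let $G_k$ be $\nabla_i^kG$ averaged over an added $\mathcal N(0,\tau^2I)$ perturbation of row $i$. It is a polynomial that does not depend on $v$, and
$$\mathbb E_S\mathcal D_i\langle G,v^{\otimes l}\rangle=\sum_kw_k\rho^k\,\mathbb E_{S\cup\{i\}}\langle G_k,v^{\otimes(l+k)}\rangle.$$
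Parseval's identity in the added noise, together with $\mathbb P(\zeta_i=1)\ge\frac12$, gives
$$\|G_k\|^2_{S\cup\{i\}}\le2\,k!\,\tau^{-2k}\|G\|_S^2.$$
The degree of $G_k$ is at most $D'-1-k$ and its order is at most $j+1+k$. So the induction hypothesis applies to it with $S\cup\{i\}$. Summing over $k$,
$$|\mathbb E_S\mathcal D_i\langle G,v^{\otimes l}\rangle|\le C(\varepsilon+\Psi^3)\Psi^l\|G\|_S.\tag{18}$$

**Step 4: closing the induction.** Insert (17) and (18) into (16). Sum over $i$ using Cauchy–Schwarz, (15) and $|S|\le N$:
$$|\mathbb E_S\langle F,v^{\otimes j}\rangle|\le C\bigg[\frac N{\sqrt d\,\Psi^2}+\sqrt{\frac nd}\,\frac\varepsilon\Psi+\sqrt{\frac nd}\,\Psi^2\bigg]\Psi^j\|F\|_S .$$
The three terms in brackets are at most $3/C_1$, $1/\sqrt{C_1}$ and $C_1(c^{3/2}+c^{1/2})$. For $C_1$ large and then $c$ small, their sum is at most $1/C$. This proves the claim and the theorem. ∎
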